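# A Short Proof of the Bahadur Representation of the Linear Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Koo, Lee, Kim, and Park (2008) derived a Bahadur representation for the coefficients of the linear support vector machine. Existing proofs first approximate the empirical criterion uniformly, by the convexity lemma or by empirical process theory. We give a self-contained proof without this step. A variance bound approximates the subgradient at finitely many fixed points, and the subgradient inequality at one of them bounds the remainder. The published statement needs two repairs: a sign must be reversed, and the continuity of the Hessian, which the original proof uses, must be listed as a hypothesis. We show that the statement is false without either repair, and that our argument covers every case in which the representation is true.

**Keywords:** Asymptotic Normality, Bahadur Representation, Hinge Loss, Radon Transform, Subgradient Inequality

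## 1. Introduction

Large-sample inference for the linear support vector machine (SVM) of Cortes and Vapnik (1995) rests on a theorem of Koo, Lee, Kim, and Park (2008), hereafter KLKP. It expresses the estimation error, up to $o_{\mathbb P}(n^{-1/2})$, as an average of independent vectors, as Bahadur (1966) did for sample quantiles. KLKP prove six lemmas on the population risk and then follow Pollard (1991). They expand the empirical criterion to second order, make the expansion uniform by the convexity lemma, and compare minimizers. The shortest version of that method known to us is the one in Hjort and Pollard (1993). For convex M-estimation in general, see also Haberman (1989), Niemiro (1992), and Brunel (2025). Among later treatments of the SVM, Rocha, Wang, and Yu (2009) use the convexity lemma, while Chang, Park, and Yan (2026) prove consistency and then obtain the rate and the limit law from empirical process bounds.

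In this paper we show that no uniform approximation is needed. A subgradient at any point confines the minimizer to a half-space. If the minimizer were far from its linear approximation, a grid point lying a short way from the approximation, in the direction of the minimizer, would give a half-space that excludes it. This one observation yields consistency, the rate, and the representation together. We also shorten the population analysis, to one change of variables and two elementary remarks about affine functions.

The argument has clear ancestors. It is a multivariate form of the proof by Ghosh (1971) for sample quantiles, which uses the sign of the estimating function at fixed points. Testing a monotonicity inequality at a small displacement in a chosen direction is the device of Minty (1962). Subgradients appear in Niemiro (1992), and Brown (1985) and Ritov (1987) use monotonicity to obtain uniform linearizations. Our contribution is to combine these ideas so that the uniform step disappears.

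Section 2 states the results, and Section 3 gives an example showing why continuity of the Hessian has to be assumed. The complete proof of the main theorems is in Sections 4.1 and 4.2. Section 4.3 concerns only the hypotheses, and Section 5 compares the proof with earlier ones.

## 2. Main Results

### 2.1 Preliminaries

We keep the notation of KLKP where possible, and write $\{\cdot\}$ for both a set and its indicator. Let $(X^i,Y^i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{1,-1\}$. The two classes have probabilities $\pi_+,\pi_->0$ and densities $f,g$, extended by zero outside the input space. Put $p_1=\pi_+f$ and $p_{-1}=\pi_-g$. For $\beta=(\beta_0,\beta_+^\top)^\top\in\mathbb R^{d+1}$, write
$$\widetilde x=(1,x^\top)^\top,\qquad h(x;\beta)=\widetilde x^\top\beta,\qquad Z=Y\widetilde X .$$
The estimator $\widehat\beta_{\lambda,n}$ is any measurable minimizer of
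$$l_{\lambda,n}(\beta)=\frac1n\sum_{i=1}^n[1-\beta^\top Z^i]_++\frac\lambda2\|\beta_+\|^2,$$
where $\lambda\ge0$, and $\beta^*$ is a minimizer of $L(\beta)=\mathbb E[1-\beta^\top Z]_+$.

The vector $s(z;\beta)=-\{\beta^\top z\le1\}z$ is a subgradient of $\beta\mapsto[1-\beta^\top z]_+$. Hence
$$S(\beta)=\mathbb E\,s(Z;\beta)\qquad\text{and}\qquad S_n(\beta)=\frac1n\sum_{i=1}^n s(Z^i;\beta)+\lambda(0,\beta_+^\top)^\top$$
are subgradients of $L$ and $l_{\lambda,n}$. In particular,
$$S_n(\beta)^\top(\widehat\beta_{\lambda,n}-\beta)\le l_{\lambda,n}(\widehat\beta_{\lambda,n})-l_{\lambda,n}(\beta)\le0\qquad\text{for every }\beta. \tag{1}$$
This is the only property of the estimator that we use.

The limit law involves $G(\beta)=\mathbb E\big(\{\beta^\top Z\le1\}\widetilde X\widetilde X^\top\big)$ and $H(\beta)=\mathbb E\big(\delta(1-\beta^\top Z)\widetilde X\widetilde X^\top\big)$. For $\beta_+\ne0$, the second expression stands for the Radon transform
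$$H(\beta)=\frac1{\|\beta_+\|}\sum_{y=\pm1}\int_{h(x;\beta)=y}\widetilde x\widetilde x^\top p_y(x)\,d\sigma(x). \tag{2}$$
Here $\sigma$ is surface measure, or a unit point mass if $d=1$.

### 2.2 Asymptotics

The conditions of KLKP are the following.

**(A1)** $f$ and $g$ are continuous, and $\mathbb E\|X\|^2<\infty$.

**(A2)** On some ball, both $f$ and $g$ exceed a positive constant.

**(A3)** For some coordinate $i$,
$$\int\{x_i\ge G^-\}x_i\,g<\int\{x_i\le F^+\}x_i\,f\qquad\text{or}\qquad\int\{x_i\le G^+\}x_i\,g>\int\{x_i\ge F^-\}x_i\,f .$$
The cutoffs $F^\pm,G^\pm\in[-\infty,\infty]$ give the indicated sets mass $\min(1,\pi_-/\pi_+)$ under $f$ and $\min(1,\pi_+/\pi_-)$ under $g$, respectively.

**(A4)** There are nondegenerate $(d-1)$-dimensional rectangles $\mathcal D^\pm$ in the margins $\{h(x;\beta^*)=\pm1\}$, translates of each other along $\beta_+^*/\|\beta_+^*\|$, such that $f$ is bounded away from zero on $\mathcal D^+$ and $g$ on $\mathcal D^-$.

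Their proof also uses the continuity of $H$. We need only its local form.

**(A1′)** $H$ is finite near $\beta^*$ and continuous at $\beta^*$.

**Remark 1**

- KLKP assert that (A1) makes $H$ continuous. For densities continuous on $\mathbb R^d$, this is true if $d=1$. By dominated convergence it is also true if $f$ and $g$ are $O(\|x\|^{-a})$ for some $a>d+1$. In general it is false, and Section 3 shows that their theorems can then fail.
- The formulation of (A4) requires $\beta_+^*\ne0$. KLKP use (A3) only to obtain this, so our proof has no need of (A3). Section 4.3 examines the link between the two conditions.
- (A2) makes $G(\beta^*)$ positive definite. At each $x$, some label $y$ has $yh(x;\beta^*)\le1$, so $v^\top G(\beta^*)v\ge\int h(x;v)^2\min(p_1,p_{-1})\,dx>0$ for $v\neq0$.

Define
$$\widehat\theta_n=\sqrt n(\widehat\beta_{\lambda,n}-\beta^*),\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^n\{Y^ih(X^i;\beta^*)\le1\}\,Y^i\widetilde X^i .$$

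**Theorem 1** *Assume (A1)–(A4) and (A1′), and let $\lambda=o(n^{-1/2})$. Then $\beta^*$ is unique, $H(\beta^*)$ is positive definite, and*
$$\sqrt n(\widehat\beta_{\lambda,n}-\beta^*)=H(\beta^*)^{-1}W_n+o_{\mathbb P}(1).$$

**Theorem 2** *In the setting of Theorem 1, $\widehat\theta_n\to N(0,\Sigma)$ in distribution, with $\Sigma=H(\beta^*)^{-1}G(\beta^*)H(\beta^*)^{-1}$.*

**Corollary 3** *In the same setting, $\sqrt n\big(h(x;\widehat\beta_{\lambda,n})-h(x;\beta^*)\big)\to N(0,\widetilde x^\top\Sigma\widetilde x)$ in distribution for every $x$.*

In proving the representation, (A1′) serves only to identify the limit of
$$T_n(\theta)=\sqrt n\,S(\beta^*+\theta/\sqrt n).$$
The next result shows that nothing is lost by this route. Whenever a representation holds at all, the argument of Section 4.2 proves it.

**Proposition 4** *Assume only (A1)–(A4), let $\lambda=o(n^{-1/2})$, and let $J$ be an invertible matrix. Then $\widehat\theta_n=J^{-1}W_n+o_{\mathbb P}(1)$ if and only if $T_n(\theta)\to J\theta$ for every $\theta$.*

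**Remark 2** Theorem 1 of KLKP is printed with a minus sign on the right, although their proof arrives at the sign given here. The printed sign cannot hold: convexity gives $\theta^\top T_n(\theta)\ge0$, so Proposition 4 excludes $J=-H(\beta^*)$.

## 3. An Illustrative Example

We construct a distribution that satisfies (A1)–(A4), with $H(\beta^*)$ finite and positive definite, for which $\widehat\theta_n$ has no nondegenerate normal limit. The proofs of the theorems do not depend on this section.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The function $\mu\Phi(1-\mu)-\phi(1-\mu)$ is negative at $0$ and positive at $1$. Fix a root $\mu\in(0,1)$. Take $d=2$, $\pi_\pm=1/2$, $c(t)=|t-1|^{1/4}$, and
$$f(x)=\tfrac12\,\phi(x_1-\mu)\big[\phi(x_2)+c(x_1)\,\phi\big(c(x_1)x_2\big)\big],\qquad g(x)=f(-x).$$
Then $Z=(Y,U,V)^\top$, where $(U,V)$ is independent of $Y$ and $U\sim N(\mu,1)$. A fair coin decides whether $V=N$ or $V=N/c(U)$, where $N$ is an independent standard normal variable.

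Both densities are positive and continuous, their means differ, and $\mathbb EV^2=\frac12+\frac12\mathbb E|U-1|^{-1/2}<\infty$. So (A1)–(A3) hold. The choice of $\mu$ says that $\mathbb E(U\{U\le1\})=0$. Hence $S$ vanishes at $\beta^*=(0,1,0)^\top$, which therefore minimizes $L$, and
$$v^\top S(\beta^*+v)=\mathbb E\Big(v^\top Z\,\big(\{U\le1\}-\{U+v^\top Z\le1\}\big)\Big). \tag{3}$$
The integrand is nonnegative. Its expectation is positive for $v\ne0$, because at least one margin moves, so the minimizer is unique. Condition (A4) holds by positivity, and (2) gives $H(\beta^*)=\frac12\phi(1-\mu)I_3$.

Now let $\theta=(0,0,1)^\top$. Consider the event that $1-n^{-1/2}<U<1$, $N\ge1$ and $V=N/c(U)$. Its probability is at least $Cn^{-1/2}$ for a constant $C>0$. On this event $V\ge n^{1/8}$ and $U+V/\sqrt n>1$. Taking $v=\theta/\sqrt n$ in (3) gives
$$\theta^\top T_n(\theta)\ge Cn^{1/8}\to\infty .$$
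Pass to a subsequence on which $T_n(\theta)/\|T_n(\theta)\|$ converges to a unit vector $e$. By (1) and Lemma 3 below, which does not use (A1′),
$$\big(T_n(\theta)+O_{\mathbb P}(1)\big)^\top(\widehat\theta_n-\theta)\le0 .$$
Dividing by $\|T_n(\theta)\|$ shows that a limit law of the sequence $\widehat\theta_n$ must be carried by the half-space $\{t:e^\top(t-\theta)\le0\}$. Since $\Sigma$ is positive definite, the conclusion of Theorem 2 fails. So does the representation in Theorem 1, with either sign.

## 4. Proofs

### 4.1 Technical Lemmas

Throughout Section 4.1 we assume (A1), (A2), (A4) and $\lambda=o(n^{-1/2})$. The first two lemmas concern the population risk.

**Lemma 1** *$L$ attains its minimum, and $\nabla L(\beta)=S(\beta)$ whenever $\beta_+\neq0$. In particular, $S(\beta^*)=0$.*

**Proof.** We have $L(\beta)\ge\mathbb E[-\beta^\top Z]_+\ge\int|h(x;\beta)|\min(p_1,p_{-1})\,dx$. By (A2), the last expression is a norm in $\beta$. So the continuous function $L$ attains its minimum.

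If $\beta_+\ne0$, then $\mathbb P(\beta^\top Z=1)=0$, so the loss almost surely has gradient $s(Z;\beta)$ at $\beta$. The loss is $\|Z\|$-Lipschitz, so dominated convergence permits differentiation under the expectation. ■

**Lemma 2** *If (A1′) also holds, then $H(\beta^*)$ is positive definite, $S(\beta^*+v)=H(\beta^*)v+o(\|v\|)$ as $v\to0$, and $\beta^*$ is the only minimizer of $L$.*

**Proof.** By (2), $v^\top H(\beta^*)v\ge0$. If equality holds, (A4) forces the affine function $h(\cdot\,;v)$ to vanish on $\mathcal D^+$ and $\mathcal D^-$. It then vanishes on two distinct parallel hyperplanes, so $v=0$.

For the expansion, permute and reflect coordinates so that $\beta_1^*>0$, and write $x=(x_1,u)$. Put $\beta^t=\beta^*+tv$, with $v$ so small that $\beta^t_1>0$ and $H(\beta^t)$ is bounded for $0\le t\le1$. Given $y$ and $u$, let $x(t)=(a(t),u)$ solve $h(x(t);\beta^t)=y$. The function $a$ is a ratio of affine functions of $t$, hence monotone, and
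$$a'(t)=-\widetilde x(t)^\top v/\beta_1^t .$$
The condition $yh(x;\beta^t)\le1$ reads $x_1\le a(t)$ for $y=1$, and $x_1\ge a(t)$ for $y=-1$. Substituting $x_1=a(t)$, we obtain
$$\begin{aligned}
S(\beta^*+v)-S(\beta^*)&=-\sum_{y=\pm1}\int\!\!\int_{a(0)}^{a(1)}\widetilde x\,p_y(x)\,dx_1\,du\\
&=\sum_{y=\pm1}\int\!\!\int_0^1\widetilde x(t)\widetilde x(t)^\top v\;p_y(x(t))\,\frac{dt\,du}{\beta_1^t}=\int_0^1H(\beta^t)v\,dt .
\end{aligned}$$
The last step uses $du/\beta_1^t=d\sigma/\|\beta_+^t\|$ and Fubini's theorem, which applies because the absolute integral is at most $\|v\|\int_0^1\operatorname{tr}H(\beta^t)\,dt$. (When $d=1$ there is no integration over $u$.) The expansion now follows from (A1′) and $S(\beta^*)=0$.

If $\beta^*+v$ also minimizes $L$, then convexity and Lemma 1 give $S(\beta^*+tv)=0$ for small $t>0$. Thus $H(\beta^*)v=0$, and $v=0$. ■

The third lemma approximates the sample subgradient at a single nonrandom point.

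**Lemma 3** *For each fixed $\theta$, $\ \sqrt n\,S_n(\beta^*+\theta/\sqrt n)=T_n(\theta)-W_n+o_{\mathbb P}(1)$.*

**Proof.** Apart from a penalty term of order $\sqrt n\lambda=o(1)$, the vector $\sqrt n\,S_n(\beta^*+\theta/\sqrt n)+W_n$ equals
$$\frac1{\sqrt n}\sum_{i=1}^nD_n^i,\qquad D_n^i=s(Z^i;\beta^*+\theta/\sqrt n)-s(Z^i;\beta^*).$$
This normalized sum has mean $T_n(\theta)$ and total variance at most $\mathbb E\|D_n^1\|^2$. Now $\|D_n^1\|\le\|Z^1\|$, and $D_n^1=0$ for all large $n$ outside the null event $\{\beta^{*\top}Z^1=1\}$. So the variance tends to zero by dominated convergence. ■

### 4.2 Proof of Theorems 1 and 2

Write $H=H(\beta^*)$ and $q_n(w)=\sqrt n\,S_n(\beta^*+H^{-1}w/\sqrt n)$. Inequality (1) says that
$$q_n(w)^\top\widehat\theta_n\le q_n(w)^\top H^{-1}w\qquad\text{for all }w. \tag{4}$$
Lemma 2 gives $T_n(H^{-1}w)\to w$. Hence, by Lemma 3,
$$q_n(w)=w-W_n+o_{\mathbb P}(1)\qquad\text{for each fixed }w. \tag{5}$$
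By Lemma 1, the summands of $W_n$ have mean zero and covariance $G(\beta^*)$.

Fix $\varepsilon,R>0$ and a finite $\varepsilon$-net $\mathcal N$ of the ball $\{\|w\|\le R+3\varepsilon\}$. Let $E_n$ be the event that
$$\|W_n\|\le R\qquad\text{and}\qquad\|q_n(w)-(w-W_n)\|\le\varepsilon\ \text{ for all }w\in\mathcal N .$$
By (5) and Chebyshev's inequality, $\limsup_n\mathbb P(E_n^c)\le\operatorname{tr}G(\beta^*)/R^2$.

Write the remainder as $\widehat\theta_n-H^{-1}W_n=\rho_ne$, with $\rho_n\ge0$ and $\|e\|=1$. On $E_n$, choose $w\in\mathcal N$ within $\varepsilon$ of $W_n+3\varepsilon e$. Then $q=q_n(w)$ is within $2\varepsilon$ of $3\varepsilon e$. Thus $q^\top e\ge\varepsilon$, $\|q\|\le5\varepsilon$ and $\|w-W_n\|\le4\varepsilon$, and (4) gives
$$\varepsilon\rho_n\;\le\;q^\top(\widehat\theta_n-H^{-1}W_n)\;\le\;q^\top H^{-1}(w-W_n)\;\le\;20\|H^{-1}\|\,\varepsilon^2, \tag{6}$$
where $\|H^{-1}\|$ is the operator norm. Therefore
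$$\limsup_n\mathbb P\big(\rho_n>20\|H^{-1}\|\varepsilon\big)\le\operatorname{tr}G(\beta^*)/R^2 .$$
Since $R$ and $\varepsilon$ are arbitrary, $\rho_n\to0$ in probability. With Lemma 2, this proves Theorem 1.

The central limit theorem gives $W_n\to N(0,G(\beta^*))$ in distribution, and Theorem 2 follows. Multiplying by $\widetilde x^\top$ gives Corollary 3. ■

### 4.3 Complements on the Conditions

**Proof of Proposition 4.** If $T_n(\theta)\to J\theta$ for every $\theta$, Section 4.2 applies with $J$ in place of $H$, since it uses only this limit and invertibility.

Conversely, suppose that $\widehat\theta_n=J^{-1}W_n+o_{\mathbb P}(1)$. Fix $\theta$, and put $b_n=T_n(\theta)-J\theta$ and $\xi_n=\widehat\theta_n-\theta$. By Remark 1, $\xi_n$ converges in distribution to a nondegenerate normal vector $\xi$. Lemma 3 and (1) give
$$\big(b_n-J\xi_n+o_{\mathbb P}(1)\big)^\top\xi_n\le0 .$$
If $b_n\not\to0$, take a subsequence on which $\|b_n\|\ge c>0$ and $b_n/\|b_n\|\to e$. Dividing by $\|b_n\|$ and passing to the limit, we find that $e^\top\xi\le\|J\|\,\|\xi\|^2/c$ almost surely. For small $t>0$ this inequality fails on a neighborhood of $te$, which is impossible because $\xi$ has full support. ■

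**Remark 3** Condition (A3) does imply $\beta_+^*\ne0$ once its integrals against $f$ and $g$ are weighted by $\pi_+$ and $\pi_-$. For equal class probabilities this changes nothing. To see the implication, swap the labels and reflect $x_i$ if necessary, so that $\pi_-\le\pi_+$ and the first inequality holds. Then $h\equiv1$ is a best constant rule. The risk of $h=1+t(x_i-F)$ has right derivative
$$F\Big(\pi_+\int\{x_i\le F\}f-\pi_-\Big)+\pi_-\int x_i\,g-\pi_+\int\{x_i\le F\}x_i\,f$$
at $t=0$. This is negative for $F=F^+$ if $\pi_-<\pi_+$, and for all large $F$ if $\pi_-=\pi_+$. So no constant rule is optimal.

The weights matter. If $d=1$, $f=g=\phi(\cdot+1)$ and $\pi_+=2/3$, then (A3) reads $-1<-\frac12-\phi(0)$, which is true, yet $\beta^*=(1,0)^\top$. Such cases violate (A4), so they do not affect the theorems.

## 5. Discussion

Any proof of Theorem 1 has to identify $H(\beta^*)$ as the curvature of the risk and show that it is invertible. General theorems on M-estimators take these facts as hypotheses. Lemmas 1 and 2 establish them, in place of the six lemmas of KLKP.

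From that point, the method of Hjort and Pollard (1993) has three steps: a variance bound for the remainder in a quadratic expansion, the convexity lemma, and a lemma on the nearness of minimizers. Here the first step becomes Lemma 3, and the other two are replaced by (6). The direct proof of the convexity lemma in Pollard (1991) also starts from a finite grid, but it must then bound the criterion above and below between the grid points. We never estimate anything between grid points, because (1) is already a global statement about the minimizer.

Like the original theorem, the result is for fixed $d$ and gives no rate for the remainder. Since (6) is a deterministic bound on $E_n$, a rate would require only a quantitative form of (5) on a net that is refined as $n$ grows. We have not pursued this.
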